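# On the Limits of Surrogates in the Estimation of Treatment Effects with Interval-Censored Outcome Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many studies the primary outcome is an event time that is never seen. Each labeled unit is inspected once, and we learn only whether the event has occurred. Kallus and Mao quantified the value of surrogates for exact labels and left censored outcomes open. We determine how much surrogates can help to estimate a treatment effect on an event probability from $n$ inspections. For every joint distribution of surrogates and outcome, we find the length of the shortest locally valid confidence interval, and we relate it to the error of predicting the outcome by a *list* of guesses. A surrogate that is independent of the event of interest can improve the rate from $n^{-1/3}$ to $n^{-1/(2+D)}$, for any $D\in[0,1)$, even if it is recorded only on labeled units. On the other hand, a surrogate carrying $b$ bits of information multiplies the effective number of labels by at most order $2^b$. We also find the exact minimax rate when the outcome is an unknown $\beta$-smooth function of $d$ surrogates. Such perfect surrogates restore the root-$n$ rate if and only if $\beta\ge d$.

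## 1 Introduction

The time of an event is often impossible to record. In a vaccine study, a blood sample shows whether a participant has been infected, but not when. In a carcinogenicity experiment, each animal is examined once. In research with health records, a chart review establishes the presence of a disease more easily than its date of onset (Hou et al., 2023). Such *current status* labels are the basic form of interval censoring. In each case, cheap surrogates such as symptom diaries, weight curves or diagnostic codes may be available.

Kallus and Mao (2025) determined what surrogates are worth when labels are exact and no surrogacy condition is imposed. Their Corollary 2.1 has three messages. The gain is a reduction in variance, governed by how well the surrogates predict the outcome. Surrogates recorded only on labeled units give no gain. Perfect surrogates are as good as labels. They propose censored outcomes as the next case to study.

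In this paper, we show how far the gains can go with current status labels. All three messages change. Our target is the effect of treatment on the probability that the event occurs by a given time, for which the usual rate is $n^{-1/3}$.

We first derive a finite-sample lower bound that holds at every joint distribution (Theorem 2.1), and an estimator that attains it (Theorem 3.1). The bound gives an explicit cube-root constant and an exact criterion for the root-$n$ rate (Theorem 2.2). Whenever that criterion fails, the whole gain comes from the surrogates of the *labeled* units (Corollary 2.1).

We then ask how large the gain can be. We construct surrogates that have no predictive value for the event of interest and yet give any polynomial rate between $n^{-1/3}$ and $n^{-1/2}$ (Theorem 2.3). What matters is whether the surrogates narrow the event time down to a short list of candidates (Theorem 2.4). It follows that each bit of information can at most double the effective number of labels, up to an overall constant (Corollary 2.2).

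Finally, we find the global minimax rate when nearly perfect surrogates are related to the outcome through an unknown smooth function (Theorem 4.1).

Section 1.1 sets up the problem. Section 2 gives the efficiency analysis, Section 3 the estimator, and Section 4 the global result. Section 5 concludes. All proofs are in the appendix.

### 1.1 Problem Setup

Let $X$ be baseline covariates, $T\in\{0,1\}$ a treatment, $S=S(T)$ the surrogates and $Y=Y(T)\in[0,1]$ the event time. Write $W=(X,T,S)$. We observe $N$ independent units. The indicator $R$ records whether a unit is labeled. For a labeled unit we see an inspection time $C$ and the status $\Delta=1\{Y\le C\}$. For $\tau\in(0,1)$, the target is
$$\delta(\tau)=\mathbb P(Y(1)\le\tau)-\mathbb P(Y(0)\le\tau).$$

**Assumption 1 (Unconfoundedness).** $(Y(t),S(t))\perp T\mid X$ for $t=0,1$.

**Assumption 2 (Inspection at random).** $(R,C)\perp Y\mid W$, and $\mathbb P(R=1,\,C\in dc\mid W)=\pi\,g(c\mid W)\,dc$ on $[0,1]$.

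**Assumption 3 (Known design with overlap).** The number $\pi\in(0,1]$, the function $g$ and the propensity score $e(X)=\mathbb P(T=1\mid X)$ are known. Moreover, $\epsilon\le e\le1-\epsilon$ and $\epsilon\le g\le1/\epsilon$ for some $\epsilon>0$.

The expected number of labels is of order $n=\pi N$. We allow both $n\asymp N$ and $n\ll N$. Let $F_w$ be the distribution function of $Y$ given $W=w$. Then
$$\delta(\tau)=\mathbb E[u\,F_W(\tau)],\qquad u=\frac{T}{e(X)}-\frac{1-T}{1-e(X)}.$$

This parameter is usually not pathwise differentiable, so a variance bound cannot measure its difficulty. We use the length of a confidence interval.

**Definition 1 (Local minimax half-length).** Fix a law $P$ of $(W,Y)$, a radius $\kappa>0$ and a level $\alpha\in(0,1/2)$. Let $\mathcal M_\kappa$ consist of the laws $P'$ with propensity score $e$ such that
$$\Big|\frac{dP'_W}{dP_W}-1\Big|\le\kappa,\qquad \Big|\frac{dF'_w}{dF_w}-1\Big|\le\kappa\quad\text{for all }w .$$
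The local minimax half-length is the infimum of those $\rho\ge0$ for which some estimator satisfies
$$P'(\hat\delta-\delta'(\tau)>\rho)\le\alpha,\qquad P'(\hat\delta-\delta'(\tau)<-\rho)\le\alpha\qquad\text{for all }P'\in\mathcal M_\kappa. \tag{1}$$

These are perturbations with bounded scores, as in a tangent space calculation. One may also read $P$ as a pilot estimate with relative error $\kappa$. We place no restriction on how $S$ and $Y$ are related under $P$.

**Definition 2 (Three settings).** Following Kallus and Mao, we observe $S$ on no units in setting I, on labeled units in setting II, and on all units in setting III. The half-lengths are $\rho_{\rm I},\rho_{\rm II},\rho_{\rm III}$. In setting I we assume that $g$ does not depend on $S$, and apply Definition 1 with $W=(X,T)$.

Our lower bounds on rates in setting I also hold over the original $\mathcal M_\kappa$. Indeed, take a perturbation of the law of $Y$ given $(X,T)$ of radius $\kappa/3$. Multiplying $P$ by its density ratio gives a member of $\mathcal M_\kappa$.

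**Notation.** We write $v_w(c)=F_w(c)(1-F_w(c))$, $p_w=F_w(\tau)$ and $m(p)=\min(p,1-p)$. The density of the absolutely continuous part of $F_w$ is $f_w$. The standard normal distribution function is $\Phi$, and $z=\Phi^{-1}(1-\alpha)$. We set $0/0=0$.

### 1.2 Related Literature

**Causal inference with surrogates.** Wang (2026) extends the analysis of Kallus and Mao to distributional effects with exact labels. There, a surrogate helps at $\tau$ to the extent that it predicts $1\{Y\le\tau\}$. Mukhin et al. (2026) and Du et al. (2026) use surrogates with censored survival outcomes. To our knowledge, neither treats current status labels. Hou et al. (2023) do, under a semiparametric regression model.

**Current status data.** The cube-root theory is classical (Groeneboom and Wellner, 1992). Faster rates are known when inspections lie on a grid (Tang et al., 2012). Van der Laan and Robins (1998) use covariate processes to estimate smooth functionals efficiently. The closest work is van der Vaart and van der Laan (2006), who adjust for covariates when estimating a distribution function at a point; see also Westling and Carone (2020). Their rate is $n^{-1/3}$, and covariates improve the constant through the conditional variance $v_W$. We allow arbitrary conditional laws, find a second source of gain, and show that it can change the rate.

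**Minimax estimation of functionals.** The principle behind Theorems 2.1 and 3.1 is that a modulus of continuity governs linear functionals over convex sets (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Armstrong and Kolesár, 2018). Triangular kernels arise in this way in Sacks and Ylvisaker (1978), and neighborhoods of a pilot are used by Balakrishnan et al. (2023). Our contribution is to evaluate the modulus and draw its consequences. The proof of Theorem 2.4 adapts a radius used in facility location (Mettu and Plaxton, 2003; Bădoiu et al., 2005). Section 4 uses the boundary estimation rate of Korostelev and Tsybakov (1993) and a margin argument as in Audibert and Tsybakov (2007). Reiß and Selk (2017) treat linear functionals of a boundary, whereas our target there is the mass of a level set.

## 2 Efficiency Analysis

### 2.1 Efficiency Analysis for an Arbitrary Surrogate

The hardest perturbations of $F_w$ are triangular on its own quantile scale. For $0\le a\le m(p_w)$, put
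$$\psi_{w,a}(c)=\big(a-|F_w(c)-p_w|\big)_+,\qquad I_w(a)=\int_0^1\frac{\psi_{w,a}(c)^2}{v_w(c)}\,g(c\mid w)\,dc .$$
For a measurable choice of heights $a=(a_w)$ with $0\le a_w\le m(p_w)$, let $I(a)=\mathbb E[I_W(a_W)]$. Call $a$ *feasible* if $n\kappa^2I(a)\le z^2$, and define
$$\omega(\tau)=\sup\big\{\kappa\,\mathbb E[|u|a_W]:\ a\text{ feasible}\big\}.$$

**Theorem 2.1.** There are constants $B,\kappa_0>0$, depending only on $\alpha$ and $\epsilon$, such that for all $P,\tau,N,\pi$ and all $\kappa\le\kappa_0$,
$$\rho_{\rm II}\ \ge\ \rho_{\rm III}\ \ge\ (1-B\kappa)\,\omega(\tau).$$
The bound holds even if the law of $W$ is known.

Theorem 3.1 shows that this bound is attained. From now on we fix $\kappa\le\kappa_0$, with $\kappa_0$ small enough that $B\kappa_0\le 1/2$. The next theorem evaluates $\omega$ without regularity conditions.

**Theorem 2.2.** Fix $P$ and $g$, and let $n\to\infty$.

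1. For Lebesgue almost every $\tau$,
$$n^{1/3}\omega(\tau)\to\Big(\tfrac32\kappa z^2A(\tau)^2\Big)^{1/3},\qquad A(\tau)=\mathbb E\bigg[|u|^{3/2}\sqrt{\frac{v_W(\tau)f_W(\tau)}{g(\tau\mid W)}}\bigg].$$
2. For every $\tau$, with $\gamma_w=\int_0^1 1\{F_w(c)=p_w\}\,g(c\mid w)\,dc$,
$$n^{1/2}\omega(\tau)\to z\sqrt{V(\tau)},\qquad V(\tau)=\mathbb E\Big[\frac{u^2v_W(\tau)}{\gamma_W}\Big]\in[0,\infty].$$

By the first statement, the cube-root rate is beaten at almost every time if and only if $F_W$ is almost surely singular.

The second statement says exactly when the theory of Kallus and Mao survives censoring. The quantity $V$ is the bound in their Theorem 4.1 for the outcome $1\{Y\le\tau\}$, with one change. A unit counts as labeled only if its inspection falls in the flat stretch of $F_W$ around $\tau$.

### 2.2 Efficiency Analysis across Settings

Let $A_{\rm I}$ be $A$ computed with $W=(X,T)$, and put $A_{\rm II}=A_{\rm III}=A$.

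**Corollary 2.1.** Fix $P$, and fix $g$ not depending on $S$. Let $n\to\infty$.

1. For almost every $\tau$, we have $A\le A_{\rm I}$, and all limit points of $n^{1/3}\rho_j$ lie within a factor $1+O(\kappa)$ of $(\frac32\kappa z^2A_j^2)^{1/3}$.
2. If $V(\tau)=\infty$, then $\limsup\rho_{\rm II}/\rho_{\rm III}\le1+O(\kappa)$, however large $N$ is.

With exact labels, settings I and II are equivalent. Here it is settings II and III that agree.

When $A>0$, the surrogates multiply the effective number of labels by $(A_{\rm I}/A)^2$. Suppose there are no covariates, $e=1/2$, $g=1$, and both arms have the same law. Let $v$ and $f$ be the marginal quantities at $\tau$. Then
$$\Big(\frac{A_{\rm I}}{A}\Big)^2=\frac{v}{\mathbb E v_S}\times\frac{f\;\mathbb E v_S}{\big(\mathbb E\sqrt{v_Sf_S}\big)^2}.$$
Both factors are at least one.

**Predicting the status.** The first factor is the gain found by Kallus and Mao for the uncensored outcome $1\{Y\le\tau\}$, with abundant unlabeled data.

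**Predicting who is at risk.** The second factor has no counterpart for exact labels. If a unit is unlikely to have its event near $\tau$, then an inspection far from $\tau$ still reveals its status at $\tau$. This factor can be infinite while the first equals one.

### 2.3 The Largest Possible Gain

**Theorem 2.3.** Take no covariates, $e=1/2$, $g=1$ and $\tau=1/2$. For every $D\in[0,1)$ there is a law in which $Y$ is uniform, the scalar surrogate $S$ is independent of $1\{Y\le\tau\}$, and
$$\rho_{\rm I}\asymp n^{-1/3},\qquad \rho_{\rm II}\asymp\rho_{\rm III}\asymp n^{-1/(2+D)}.$$
The constants depend on $D,\kappa,\alpha$.

In the construction, $D$ is the dimension of the support of $Y$ given $S$. For $D=0$ it is simply $S=Y\bmod\frac12$. The change of rate needs exact singularity, but a large gain does not. If we mix each conditional law with a fraction $q$ of the uniform law, then $A^2\le2q$.

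The general principle is that surrogates help when they produce a short list of candidate times.

**Definition 3 (List error).** A *list* is a nondecreasing sequence $(y_j(W))_{j\in\mathbb Z}$ of predictions in $[0,1]$. For $k\ge0$, let
$$\mathcal D(k)=\inf\big\{\mathbb E|Y-y_J(W)|:\ \mathbb E|J|\le k\big\}.$$
The infimum is over lists and integer random variables $J$, which may depend on $(W,Y)$ and may be randomized.

Thus $\mathcal D(0)$ is the usual mean absolute prediction error. For $k>0$, the predictor may move $k$ places from its central guess, on average.

**Theorem 2.4.** Let $\Psi=\inf_{k\ge0}\{\kappa\mathcal D(k)+\sqrt{k/n}\}$. For every $P$ and $n$,
$$\int_0^1\omega(\tau)\,d\tau\ \lesssim\ \Psi\ \lesssim\ \Big(\int_0^1\omega(\tau)^2\,d\tau\Big)^{1/2},$$
with constants depending only on $\alpha$ and $\epsilon$.

The two averages have the same order unless the difficulty is concentrated on a small set of times. Useless surrogates for a uniform outcome have $\mathcal D(k)\asymp1/(1+k)$, which gives $n^{-1/3}$. A list error of order $k^{-1/D}$ gives $n^{-1/(2+D)}$.

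**Corollary 2.2.** Suppose the conditional differential entropy $\mathsf h$ of $Y$ given $W$, in nats, is finite. Then for every $n$,
$$\Big(\int_0^1\omega(\tau)^2\,d\tau\Big)^{1/2}\gtrsim\min\Big\{\kappa e^{\mathsf h},\ \big(\kappa e^{\mathsf h}/n\big)^{1/3}\Big\}.$$

Surrogates that carry $b$ bits of information about $Y$ beyond $(X,T)$ divide $e^{\mathsf h}$ by $2^b$. If $Y$ has a bounded density given $(X,T)$, they can therefore multiply the effective number of labels by at most order $2^b$ in large samples.

This is sharp. In the design of Theorem 2.3, let $Y$ be uniform and let $S$ consist of *any* $b$ of its binary digits. Then $f_S(\tau)=2^b$ with probability $2^{-b}$ and is zero otherwise, so $A^2\le2\cdot2^{-b}$. In large samples, remote digits are worth as much as leading ones, up to a constant.

## 3 Treatment Effect Estimator

The optimal estimator imputes $F_W(\tau)$ and then corrects it with weighted residuals. Each unit has its own inspection window, which is wide where $F_W$ is flat.

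**Definition 4 (Quantile-scale kernel estimator).** Put $H_w(a)=\int_0^1\psi_{w,a}\,g/v_w\,dc$. For $\lambda>0$, let $a_w(\lambda)$ be the largest $a\le m(p_w)$ with $H_w(a)\le\lambda|u|$.

If the heights $m(p_w)$ are feasible, set $K_w=0$. Otherwise choose $\lambda$ with $n\kappa^2I(a(\lambda))=z^2$, which is possible by Lemma A.1, and set
$$K_w(c)=\frac{\psi_{w,a_w(\lambda)}(c)}{\lambda|u|\,v_w(c)}.$$
In setting III the estimator is
$$\hat\delta=\frac1N\sum_{i=1}^Nu_iF_{W_i}(\tau)+\frac1n\sum_{i=1}^NR_iu_iK_{W_i}(C_i)\{\Delta_i-F_{W_i}(C_i)\}. \tag{2}$$
In setting II, multiply the $i$th term of the first sum by $R_i/\{\pi g(C_i\mid W_i)\}$.

**Theorem 3.1 (Confidence Interval).** The constants in Theorem 2.1 can be chosen so that, in setting III, $\hat\delta$ satisfies (1) with
$$\rho=(1+B\kappa)\,\omega(\tau)+B(\kappa N)^{-1/2}.$$
In setting II the same holds with $n$ in place of $N$.

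The last term is the cost of not knowing the law of $W$. It is negligible whenever $V(\tau)=\infty$.

## 4 Extension: Learning the Surrogate-Outcome Relationship

The estimator above uses the center $P$ of the local model. We now remove this knowledge and ask whether perfect surrogates are still as good as labels.

Take no covariates, $e=1/2$, $g=1$, $\tau=1/2$ and $S\in[0,1]^d$. Let $\Sigma$ be the set of functions $h:[0,1]^d\to[0,1]$ whose $\beta$-Hölder norm is at most $L$. This norm uses derivatives up to order $\lceil\beta\rceil-1$. For $\sigma\in[0,1]$, let $\mathcal P_\sigma$ consist of the laws such that, in each arm $t$:

* the law of $S$ is at least half of Lebesgue measure;
* $|Y-h_t(S)|\le\sigma$ almost surely, for some unknown $h_t\in\Sigma$;
* $\mathbb P(|Y-\tau|\le x\mid T=t)\le Lx$ for all $x>0$.

Let $\mathcal R_j=\inf_{\hat\delta}\sup_{\mathcal P_\sigma}\mathbb E|\hat\delta-\delta(\tau)|$ be the minimax risk in setting $j$.

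**Theorem 4.1.** Let $\beta>0$ and $d\ge1$, and let $L$ exceed a constant depending on them. Put
$$\eta=\sigma+n^{-\beta/(\beta+d)},\qquad \varrho=\min\{\eta,\ (\eta/n)^{1/3}\}.$$
For all large $n$, uniformly in $\sigma\in[0,1]$ and $N\ge n$,
$$\mathcal R_{\rm I}\asymp n^{-1/3},\qquad \mathcal R_{\rm II}\asymp\varrho+n^{-1/2},\qquad \mathcal R_{\rm III}\asymp\varrho+N^{-1/2}.$$

For perfect surrogates, $\sigma=0$, the rates are as follows.

| | Setting I | Setting II | Setting III |
|---|---|---|---|
| $\beta<d$ | $n^{-1/3}$ | $n^{-\frac{2\beta+d}{3(\beta+d)}}$ | $n^{-\frac{2\beta+d}{3(\beta+d)}}$ |
| $\beta\ge d$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-\frac{\beta}{\beta+d}}+N^{-1/2}$ |

A perfect surrogate has $V(\tau)=0$, so the variance bound suggests that it is as good as an exact label. This fails by a polynomial factor when $\beta<d$, even if every unit is inspected. Unlabeled data can improve the rate exactly when $\beta>d$.

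The lower bound for $\beta<d$ requires care. If $h$ is constant on small cubes, then two units in the same cube amount to two inspections of one event time. Repeated inspections improve the cube-root rate by a logarithmic factor (Birgé, 1999). We avoid this loss with a branching construction that varies at every scale.

## 5 Conclusion

With current status labels, surrogates can change the rate of estimation. Their value depends on how far they narrow down the possible event times, and it is limited by the information they carry. Below the root-$n$ rate, it is enough to record them on the inspected units.

Our lower bounds remain valid when the design is unknown, but our upper bounds use its knowledge. Theorem 3.1 also needs a pilot with small relative error, which we have removed only for the class in Section 4. Unknown designs and repeated inspections are left open.

## Appendix A Proofs

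### A.1 Supporting Lemmas

We use $1\le|u|\le1/\epsilon$ throughout. The function $m$ is 1-Lipschitz, and $(\theta a-x)_+\le\theta(a-x)_+$ for $x\ge0$ and $0\le\theta\le1$. Hence
$$\psi_{w,a}(c)\le m(F_w(c))\le2v_w(c),\qquad I(\theta a)\le\theta^2I(a). \tag{3}$$

**Lemma A.1.** If the heights $m(p_w)$ are infeasible, then $n\kappa^2I(a(\lambda))=z^2$ for some $\lambda>0$. In all cases,
$$\omega(\tau)=\inf_{\lambda>0}\Big\{\kappa\Lambda(\lambda)+\frac{z^2}{2\kappa\lambda n}\Big\}, \tag{4}$$
where $\Lambda=\mathbb E\Lambda_W$ and
$$\Lambda_w(\lambda)=\max_{0\le a\le m(p_w)}\Big\{|u|a-\frac{I_w(a)}{2\lambda}\Big\}.$$
The maximum is attained at $a_w(\lambda)$.

*Proof.* The function $H_w$ is continuous and convex, vanishes at zero, and is at most $2/\epsilon$. It is strictly increasing wherever it is positive, so $a_w(\lambda)$ is continuous in $\lambda$. Since $I_w'=2H_w$, the point $a_w(\lambda)$ is a maximizer.

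We have $I_w(a_w(\lambda))\le\lambda|u|$, and $a_w(\lambda)=m(p_w)$ for $\lambda\ge2/\epsilon$. The first claim follows from dominated convergence and the intermediate value theorem.

For feasible $a$ we have $\mathbb E|u|a_W\le\Lambda(\lambda)+I(a)/(2\lambda)$, which gives "$\le$" in (4). Equality holds at the $\lambda$ just found. If the heights $m(p_w)$ are feasible, let $\lambda\to\infty$ instead. ∎

**Lemma A.2.** Let $F$ be a distribution function on $[0,1]$ and $\lambda>0$. Put
$$G(p,a)=\int_0^1(a-|F(c)-p|)_+\,dc,\qquad b(p)=\max\{a\le m(p)/2:\ G(p,a)\le\lambda m(p)\}.$$
Then
$$\inf_{\tilde F}\Big\{\int_0^1|F-\tilde F|\,dc+\lambda\sum_qm(q)\Big\}\le5\int_0^1b(F(c))\,dc .$$
Here $\tilde F$ ranges over finitely supported distribution functions on $[0,1]$, and $q$ over the distinct values of $\tilde F$.

*Proof.* Fix $\iota>0$. Let $\mathcal Q$ be the set of $p$ with $m(p)\ge\iota$ and $b(p)<m(p)/2$. For such $p$ we have $G(p,b(p))=\lambda m(p)$, so $b(p)\ge\lambda\iota$. Attach to $p$ the open interval of radius $b(p)$ around it.

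Select points of $\mathcal Q$ greedily. Among the points whose intervals miss those already selected, take one whose radius is at most twice the infimum. This stops after finitely many steps. For $p\in\mathcal Q$, the first selected interval that meets its own has radius at most $2b(p)$. So $p$ is within $3b(p)$ of a selected point. Every $p\notin\mathcal Q$ is within $2b(p)+\iota$ of $\{0,1\}$.

Round $F$ to the nearest of $0$, $1$ and the selected points. After modification on a null set, this gives a distribution function $\tilde F$ with
$$\int|F-\tilde F|\le3\int b(F)+\iota.$$

Now let $q$ be selected, and suppose $a=b(q)-|p-q|>0$. Then $m(p)\ge m(q)/2$, so $a/2\le m(p)/2$. By convexity of $G$ in its second argument,
$$G(p,a/2)\le\tfrac12G(p,a)\le\tfrac12G(q,b(q))\le\lambda m(p).$$
Hence $a\le2b(p)$. The selected intervals are disjoint, so
$$\lambda\sum_qm(q)=\sum_q\int_0^1(b(q)-|F(c)-q|)_+\,dc\le2\int b(F).$$
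Add the two bounds and let $\iota\to0$. ∎

### A.2 Proofs for Section 2

**Proof for Theorem 2.1.** Setting II observes less than setting III, so $\rho_{\rm II}\ge\rho_{\rm III}$.

Given heights $a$, keep the law of $W$ fixed and set
$$F_w^\pm=F_w\pm\kappa\,\mathrm{sgn}(u)\,\psi_{w,a_w}.$$
Here $\psi$ is a 1-Lipschitz function of $F_w$ that vanishes when $F_w\in\{0,1\}$. So these are distribution functions, and they define laws $P^\pm\in\mathcal M_\kappa$. Their targets are $\delta(\tau)\pm\kappa\mathbb E|u|a_W$.

One observation has density $1\pm\zeta$ relative to its law under $P$, where
$$\zeta=\kappa R\,\mathrm{sgn}(u)\,\psi_{W,a_W}(C)\,\frac{\Delta-F_W(C)}{v_W(C)}. \tag{5}$$
By (3), $|\zeta|\le\kappa$. Also $\mathbb E\zeta=0$ and $N\mathbb E\zeta^2=n\kappa^2I(a)=:s^2$.

The log likelihood ratio of $P^+$ to $P^-$ is a sum of $N$ independent terms $2\zeta_i+O(|\zeta_i|^3)$. Under $P^\pm$ it has mean $\pm2s^2(1+O(\kappa))$ and variance $4s^2(1+O(\kappa))$.

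If $s$ is below a small constant $s_0(\alpha)$, Pinsker's inequality shows that the two error probabilities of any test sum to more than $2\alpha$. If $s_0\le s\le z$, the Neyman–Pearson lemma and the Berry–Esseen theorem show that the least possible sum is $2\Phi(-s)+O(\kappa)$. For $B$ large enough, the sum therefore exceeds $2\alpha$ whenever $s\le(1-B\kappa)z$.

An estimator satisfying (1) with $\rho<\kappa\mathbb E|u|a_W$ would give a test with both errors at most $\alpha$, by comparing $\hat\delta$ with $\delta(\tau)$. Apply this to $(1-B\kappa)a$ for each feasible $a$, and use (3). ∎

**Proof for Theorem 2.2.** *Statement 1.* Let
$$F_w^\#(\tau)=\sup_{c\ne\tau}\frac{|F_w(c)-p_w|}{|c-\tau|}.$$
The Hardy–Littlewood inequality for measures gives $\mathrm{Leb}\{\tau:F_w^\#>y\}\lesssim1/y$, so $\int_0^1(F_w^\#)^{1/2}d\tau\lesssim1$. By Fubini's theorem and Lebesgue's differentiation theorem, almost every $\tau$ has the following properties:

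* $\mathbb E[F_W^\#(\tau)^{1/2}]<\infty$;
* almost surely, $F_W$ has derivative $f_W(\tau)$ at $\tau$;
* almost surely, $\tau$ is a Lebesgue point of $g(\cdot\mid W)$.

Fix such a $\tau$. If $v_w(\tau)=0$, then $\Lambda_w=0$. Otherwise, $a\le1-p_w\le F_w^\#(1-\tau)$ for every admissible height. Integrating over $[\tau,\tau+a/F_w^\#]$ gives $H_w(a)\ge2\epsilon a^2/F_w^\#$. Hence
$$0\le\Lambda_w(\lambda)\le|u|a_w(\lambda)\lesssim(\lambda F_w^\#)^{1/2}. \tag{6}$$

If $f_w(\tau)>0$, the substitution $c=\tau+ay/f_w(\tau)$ gives
$$\frac{I_w(a)}{a^3}\to\frac{2g(\tau\mid w)}{3v_w(\tau)f_w(\tau)}\qquad\text{as }a\to0.$$
If $f_w(\tau)=0$, this ratio tends to infinity. In both cases, maximizing over $a$ yields
$$\lambda^{-1/2}\Lambda_w(\lambda)\to\tfrac23|u|^{3/2}\sqrt{v_wf_w/g}\qquad\text{as }\lambda\to0.$$
By (6) and dominated convergence, $\Lambda(\lambda)=(\frac23A+o(1))\sqrt\lambda$.

Put $\lambda=xn^{-2/3}$ in (4). Since $\Lambda$ is nonnegative and nondecreasing,
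$$n^{1/3}\omega\to\inf_{x>0}\Big\{\tfrac23\kappa A\sqrt x+\frac{z^2}{2\kappa x}\Big\}=\Big(\tfrac32\kappa z^2A^2\Big)^{1/3}.$$

*Statement 2.* Writing $a=\lambda y$, we have
$$\frac{\Lambda_w(\lambda)}\lambda=\max_{0\le y\le m(p_w)/\lambda}\Big\{|u|y-\frac12\int_0^1\Big(y-\frac{|F_w(c)-p_w|}{\lambda}\Big)_+^2\frac{g}{v_w}\,dc\Big\}.$$
As $\lambda\downarrow0$, this increases to $u^2v_w(\tau)/(2\gamma_w)$. Monotone convergence gives $\Lambda(\lambda)/\lambda\uparrow V/2$. Put $\lambda=xn^{-1/2}$ in (4) and minimize over $x$ as before. ∎

**Proof for Corollary 2.1.** Concavity gives $\mathbb E[v_W\mid X,T]\le v_{X,T}$. Fatou's lemma gives $\mathbb E[f_W\mid X,T]\le f_{X,T}$ for almost every $\tau$. The conditional Cauchy–Schwarz inequality then gives $A\le A_{\rm I}$. The other claims follow from Theorems 2.1, 2.2 and 3.1. ∎

**Proof for Theorem 2.3.** Let $S$ be uniform on $[0,1/2)$ and $\xi$ a fair Bernoulli variable. Let $Z\in[0,1/2]$, and take $S,\xi,Z,T$ independent. Put
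$$Y=\xi/2+\big((S+Z)\bmod\tfrac12\big).$$
Then $Y$ is uniform, and $1\{Y\le1/2\}=1-\xi$ almost surely. In setting I we have $I(a)\asymp a^3$, which gives the rate $n^{-1/3}$. By Theorems 2.1 and 3.1, it remains to evaluate $\omega$.

For $D=0$, take $Z=0$. Then $\gamma_W=1/2$ and $V=2$, and Theorem 2.2 applies.

For $D>0$, put $\theta=2^{-1/D}<1/2$. Let $Z$ have the symmetric Cantor distribution on $[0,1/2]$ with ratio $\theta$. At level $j$ it has $2^j$ intervals of length $\theta^j/2$. Given $S$, each interval shifted by $S$ has $F_S$-mass $2^{-j-1}$. The point $\tau-S$ is uniform on $[0,1/2]$. It falls in a level-$j$ interval with probability $(2\theta)^j$, and in the middle gap of one with probability $(1-2\theta)(2\theta)^j$.

*Lower bound.* Take $a_W=2^{-j-2}$ on the last event, and $a_W=0$ otherwise. Then $\psi$ vanishes outside the shifted interval, and $v\ge3/16$ wherever $\psi>0$. Hence
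$$\mathbb E a_W\asymp\theta^j,\qquad I(a)\lesssim(2\theta)^j4^{-j}\theta^j=\theta^{j(2+D)}.$$
Taking $\theta^j$ to be a small multiple of $n^{-1/(2+D)}$ makes $a$ feasible. This gives $\omega\gtrsim n^{-1/(2+D)}$.

*Upper bound.* In the middle gap of a level-$i$ interval, $H_w(a)\gtrsim a\theta^i$, so $a_w(\lambda)\lesssim\lambda\theta^{-i}$. In a level-$j$ interval, $H_w(a)\gtrsim(a-2^{-j})_+\theta^j$, so $a_w(\lambda)\lesssim2^{-j}+\lambda\theta^{-j}$. Summing over the gaps with $i<j$ and the level-$j$ intervals gives $\Lambda(\lambda)\lesssim\theta^j+\lambda2^j$.

With $\lambda=(n2^j)^{-1/2}$, formula (4) yields $\omega\lesssim\theta^j+\sqrt{2^j/n}$. Take $\theta^j\asymp n^{-1/(2+D)}$. ∎

**Proof for Theorem 2.4.** *First inequality.* Fix a list and an index $J$. Given $W=w$, the distribution function of $y_J$ equals $q_U=\mathbb P(J\le j\mid w)$ on $U=[y_j,y_{j+1})$. Add the two outer intervals, on which it equals $0$ or $1$. With $d_U=\int_U|F_w-q_U|\,dc$,
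$$\sum_Ud_U\le\mathbb E[|Y-y_J|\mid w],\qquad\sum_Um(q_U)\le\mathbb E[|J|\mid w].$$

For $\tau\in U$, put $K=1_U/|U|$ if $m(q_U)|U|\ge d_U$, and $K=0$ otherwise. Put $\varepsilon_w(\tau)=\int K|F_w-p_w|\,dc$ in the first case and $\varepsilon_w(\tau)=m(p_w)$ in the second. In both cases, $a\le\varepsilon_w(\tau)+\int K\psi_{w,a}\,dc$. Using $v_w\le m(F_w)\le m(q_U)+|F_w-q_U|$, we also get
$$\int_U\varepsilon_w(\tau)\,d\tau\le2d_U,\qquad\int_U\!\int K^2v_w\,dc\,d\tau\le2m(q_U).$$

For feasible heights, the Cauchy–Schwarz inequality gives
$$\kappa\mathbb E|u|a_W\lesssim\kappa\,\mathbb E\varepsilon_W(\tau)+\Big(n^{-1}\,\mathbb E\!\int K^2v_W\,dc\Big)^{1/2}.$$
Take the supremum over $a$, integrate over $\tau$ and apply Jensen's inequality. This gives
$$\int_0^1\omega\,d\tau\lesssim\kappa\mathbb E|Y-y_J|+\sqrt{\mathbb E|J|/n}.$$

*Second inequality.* Assume $\Psi>0$ and put $\lambda=1/(\kappa n\Psi)$. For every $k$, either $\kappa\mathcal D(k)\ge\Psi/2$ or $k\ge n\Psi^2/4$. Thus $\mathcal D(k)+\lambda k\ge\Psi/(4\kappa)$.

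Let $b_w$ be the function of Lemma A.2 for $F_w$, and let $\bar b(\tau)=\mathbb E\,b_W(F_W(\tau))$. A finitely supported $\tilde F$ defines a list: number its atoms in order, with index zero at a median. Under the quantile coupling with $F_w$,
$$\mathbb E[|Y-y_J|\mid w]=\int|F_w-\tilde F|\,dc,\qquad \mathbb E[|J|\mid w]=\sum_qm(q).$$
The infimum in Lemma A.2 may be restricted to rational atoms and masses, so near-minimizers can be chosen measurably in $w$. The lemma therefore gives
$$\int_0^1\bar b\,d\tau\ge\frac{\Psi}{20\kappa}.$$

Take $a_w=b_w(p_w)$. Wherever $\psi>0$ we have $v_w\ge m(p_w)/4$. So $I_w(a_w)\le4\lambda a_w/\epsilon$. Scaling the heights down to feasibility by (3) gives
$$\omega(\tau)^2\gtrsim\min\Big\{\kappa^2\bar b^2,\frac{\bar b}{\lambda n}\Big\}=\Psi^2\min(y^2,y),\qquad y=\frac{\kappa\bar b(\tau)}{\Psi}.$$
Finally, $\min(y^2,y)\ge(y-1/40)/40$ and $\int_0^1 y\,d\tau\ge1/20$. ∎

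**Proof for Corollary 2.2.** We follow Shannon's lower bound from rate-distortion theory. Suppose $\mathbb E|J|\le k$ and $\mathbb E|Y-y_J|<s$. Let $\nu_j$ be probabilities proportional to $e^{-|j|/(1+k)}$. Their normalizing constant is at most $3(1+k)$. Consider the density
$$q(y\mid w)=\sum_j\frac{\nu_j}{2s}e^{-|y-y_j(w)|/s}.$$
Apply Gibbs' inequality and keep only the term $j=J$:
$$\mathsf h\le-\mathbb E\log q(Y\mid W)\le\log\{6(1+k)s\}+2.$$
So $\mathcal D(k)\gtrsim e^{\mathsf h}/(1+k)$. Apply Theorem 2.4, treating $k\le1$ and $k>1$ separately. ∎

### A.3 Proofs for Section 3

**Proof for Theorem 3.1.** Fix $P'\in\mathcal M_\kappa$ and put $\Gamma_w=F'_w-F_w$. Then
$$|\Gamma_w(\tau)|\le\kappa m(p_w),\qquad|\Gamma_w(c)-\Gamma_w(\tau)|\le\kappa|F_w(c)-p_w|.$$

The first sum in (2) has mean $\mathbb E'[uF_W(\tau)]$. Its variance is $O(1/N)$ in setting III and $O(1/n)$ in setting II. By Chebyshev's inequality, its deviation exceeds the last term of $\rho$ with probability at most $\kappa$.

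If the heights $m(p_w)$ are feasible, the bias is at most $(1+\kappa)\omega$ and the proof is complete.

Otherwise, write $a=a(\lambda)$ and $k_w=\int K_wg\,dc\le1$. If $k_w<1$, then $a_w=m(p_w)$. Also $|F_w-p_w|=a_w-\psi$ wherever $K_w>0$. Therefore
$$\Big|\Gamma_w(\tau)-\int K_w\Gamma_wg\Big|\le\kappa(1-k_w)a_w+\kappa\int K_w(a_w-\psi)g=\kappa\Big\{a_w-\frac{I_w(a_w)}{\lambda|u|}\Big\}.$$
So the absolute bias is at most $(1+\kappa)\kappa\{\mathbb E|u|a_W-I(a)/\lambda\}$.

The second sum in (2) equals $\sum_i\zeta_i/(n\kappa\lambda)$, with $\zeta$ as in (5). One observation has density $1+O(\kappa)$ under $P'$ relative to $P$. So $\sum_i\zeta_i$ has variance $z^2(1+O(\kappa))$, and its terms are bounded by $\kappa$. By the Berry–Esseen theorem, it exceeds its mean by more than $z^2(1+B\kappa)$ with probability at most $\alpha-\kappa$. The same holds for the lower tail.

Since $z^2/(n\kappa\lambda)=\kappa I(a)/\lambda$, this deviation and the bias sum to at most
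$$(1+B\kappa)\,\kappa\,\mathbb E|u|a_W\le(1+B\kappa)\,\omega(\tau).\qquad∎$$

### A.4 Proofs for Section 4

Constants in this section depend only on $\beta,d,L$.

**Proof for the upper bounds in Theorem 4.1.** Split the sample in half. Call $h\in\Sigma$ *compatible* in arm $t$ if the labeled units of that arm in the first half satisfy
$$h(S_i)\le C_i+\sigma\ \text{ when }\Delta_i=1,\qquad h(S_i)\ge C_i-\sigma\ \text{ when }\Delta_i=0.$$
The true $h_t$ is compatible. Let $\hat h_t$ be the pointwise supremum of the compatible functions. We claim that for every $s$ and every $x\ge16\sigma$,
$$\mathbb P(|\hat h_t(s)-h_t(s)|>x)\lesssim\exp(-c_1nx^{1+d/\beta}). \tag{7}$$

We may assume $0<x\le1$. Fix a cube in $[0,1]^d$ containing $s$, with side $c_2x^{1/\beta}$. Suppose that a compatible $h$ has $|h(s)-h_t(s)|>x$. For small $c_2$, the difference $h-h_t$ is within $x/4$ of its Taylor polynomial at $s$ on this cube. Divide the cube into a sufficiently large fixed number of equal subcubes. By Markov's inequality for polynomials, on one subcube the polynomial has constant sign and absolute value at least $x/2$.

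Suppose the sign is positive; the other case is symmetric. On that subcube, $h_t+x/4\le h\le1$. Compatibility then forbids any inspection there with
$$h_t(S)+\sigma<C<h_t(S)+x/4-\sigma.$$
Each unit has such an inspection with probability $\gtrsim\pi x^{1+d/\beta}$. A union bound over subcubes and signs proves (7).

Put $\hat p=1\{\hat h_T(S)\le\tau\}$ for a new unit. If $\hat p\ne1\{Y\le\tau\}$, then $|Y-\tau|\le\sigma+|\hat h_T(S)-h_T(S)|$. Condition on the new unit and apply (7). The conditional probability of this event is at most $\varphi(|Y-\tau|)$, for a nonincreasing $\varphi$ with $\int_0^\infty\varphi\lesssim\eta$. The last condition defining $\mathcal P_\sigma$ now gives
$$\mathbb P(\hat p\ne1\{Y\le\tau\})\lesssim\eta.$$

Average $u\hat p$ over the second half in setting III, and $Ru\hat p/\pi$ in setting II. The expected errors are $O(\eta+N^{-1/2})$ and $O(\eta+n^{-1/2})$. This suffices when $\eta\le n^{-1/2}$.

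Otherwise let $b=\frac13(\eta/n)^{1/3}\le\eta$, and add the second-half average of
$$\frac{Ru}{\pi b}\,1\{\tau\le C\le\tau+b\}\,(\Delta-\hat p).$$
Given the first half, the resulting estimator has mean $b^{-1}\int_\tau^{\tau+b}\delta(c)\,dc=\delta(\tau)+O(b)$. The added term has expected conditional variance $O((\eta+b)/(nb))=O(b^2)$.

In setting I, use the same estimator with $\hat p=0$ and $b=\frac13n^{-1/3}$. ∎

**Proof for the lower bounds in Theorem 4.1.** Since $\mathcal P_0\subset\mathcal P_\sigma$, we may treat the two terms of $\eta$ separately. By Markov's inequality, a lower bound on the half-length in (1) gives one of the same order on the risk.

*Step 1: The law of the surrogates.* Take $Y=S_1$. In the treated arm, give $S$ the densities $1\pm\theta\,\mathrm{sgn}(s_1-\frac12)$. The targets differ by order $\theta$. The Kullback–Leibler divergence is $O(N\theta^2)$ in setting III and $O(n\theta^2)$ in setting II. This gives the terms $N^{-1/2}$ and $n^{-1/2}$.

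Every density of $Y$ within $1\pm\kappa$ also arises with $Y=S_1$. So Theorem 2.1 gives $\mathcal R_{\rm I}\gtrsim n^{-1/3}$.

*Step 2: The term $\sigma$.* Let $S$ be uniform. If $|S_1-\tau|\le\sigma/2$, draw $Y$ uniformly from $[\tau-\sigma/2,\tau+\sigma/2]$. Otherwise let $Y=S_1$. The local model around this law lies in $\mathcal P_\sigma$.

A constant height $a\le1/4$ on the central strip has $\mathbb Ea_W=\sigma a$ and $I(a)\lesssim\sigma^2a^3$. Theorem 2.1 gives $\mathcal R_{\rm III}\gtrsim\min\{\sigma,(\sigma/n)^{1/3}\}$.

In the remaining steps $\sigma=0$, and only the treated arm varies.

*Step 3: The case $\beta\ge d$.* Let $\ell=(4n)^{-1/(\beta+d)}$ and $x=c_3\ell^\beta$, with $c_3$ small. Let $s_0$ be the center of the cube. Let $\phi$ be a smooth function with values in $[0,1]$, supported in $[-\frac12,\frac12]^d$ and equal to one on $[-\frac14,\frac14]^d$. Compare
$$h(s)=s_1\qquad\text{with}\qquad h'(s)=s_1+x\,\phi((s-s_0)/\ell).$$

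With probability $1-x$, let $S$ be uniform on the cube. With probability $x$, let it be uniform on the segment from $s_0-(x,0,\dots,0)$ to $s_0$. Both functions have first partial derivative at least $1/2$, and $\phi=1$ on the segment. So $Y$ has a bounded density, and both laws lie in $\mathcal P_0$.

Since $h'\ge h$ and the whole segment crosses $\tau$, the targets differ by at least $x$. The data differ only if some inspection falls between $h(S)$ and $h'(S)$. This has probability at most $nx(\ell^d+x)\le2n\ell^{\beta+d}=1/2$. Hence $\mathcal R_{\rm III}\gtrsim n^{-\beta/(\beta+d)}$.

*Step 4: A branching prior for $\beta<d$.* Let $S$ be uniform, and define
$$\ell_0=n^{-1/(\beta+d)},\qquad\chi_j=(j+2)^{-2},\qquad\ell_{j+1}=\tfrac12(1-\chi_j)\ell_j,\qquad x_j=(\chi_j\ell_j)^\beta.$$
Then $\ell_j\asymp2^{-j}\ell_0$, and the ratios $q_j=x_{j+1}/x_j<1$ are bounded away from zero.

Let $M$ be the largest $d$th power of an integer with $M\ell_0^d\le x_0$. Then $M\asymp nx_0^2\to\infty$. Let $r$ be the first index with $x_r\le c_4(x_0/n)^{1/3}$, where $c_4$ is a small constant. Then $x_r/x_0\asymp M^{-1/3}$.

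Tile a cube $Q_*=[0,\ell_*]^d$ by $M$ cubes of side $\ell_0$, called level zero. The *core* of a level-$j$ cube is the concentric cube of side $(1-\chi_j)\ell_j$. The rest is its *shell*. Split the core into $2^d$ cubes of level $j+1$, and continue to level $r$.

For each cube $Q$ of level $j$, let $\phi_Q$ be a product of $d$ rescaled copies of a fixed smooth step. It is zero outside $Q$ and one on the core, and each factor has nonzero derivative wherever it lies strictly between zero and one. For $0<y<1$,
$$\mathrm{Leb}\{s\in Q:|1-2\phi_Q(s)|\le y\}\lesssim\chi_j\,y\,\ell_j^d. \tag{8}$$
For $y\ge1/2$, this holds because the set lies in the shell. For $y<1/2$, all factors are at least $1/4$ and one is at most $(3/4)^{1/d}$. The derivative in that coordinate is then $\gtrsim(\chi_j\ell_j)^{-1}$ in absolute value, and (8) follows by integrating along it.

Mark all cubes independently:

* At level $j<r$, the marks $+$, $-$ and $0$ have probabilities $(1-q_j)/2$, $(1-q_j)/2$ and $q_j$.
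* At level $r$, the mark is $-$ with probability $\vartheta$, and $+$ otherwise.

The two priors have $\vartheta=1/4$ and $\vartheta=3/4$. A cube is *active* if all its strict ancestors are marked $0$. At level $j$ this has probability $x_j/x_0$.

Start from the function
$$\tau+x_0+\frac1{4d}\sum_{i=1}^d(s_i-\ell_*)_+^\beta.$$
For each active cube $Q$ of level $j$, subtract $2x_j\phi_Q$ if it is marked $-$, and $(x_j-x_{j+1})\phi_Q$ if it is marked $0$. Call the result $h$, and set $Y=h(S)$. On an active cube of level $j$ we have $|h-\tau|\le x_j$. On its core, $h-\tau=\pm x_j$ if the mark is $\pm$.

*Step 5: Membership and separation.* Each subtracted term has bounded Hölder norm. If $\beta>1$, the derivatives of these terms are supported in disjoint shells, so $h$ has bounded Hölder norm.

Suppose $\beta\le1$. At $s\in Q$, the terms from $Q$ and its descendants sum to $O(\mathrm{dist}(s,\partial Q)^\beta)$. Indeed, there is only one term in the shell, and the sum is at most $2x_j$ in the core. Given two points, apply this to the largest cube containing the first but not the second, and conversely. Among cubes containing both, only the smallest can contribute to the difference. So in all cases $h\in\Sigma$ for large $L$ and $n$.

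Let $\mathrm{vol}_j$ be the total volume of the active level-$j$ cubes. Then $\mathbb E\,\mathrm{vol}_j\asymp x_j$, and $\mathrm{vol}_j/\mathbb E\,\mathrm{vol}_j$ is a nonnegative martingale. By the maximal inequality, with probability at least $0.99$ we have $\mathrm{vol}_j\lesssim x_j$ for all $j$. We check the margin condition on this event.

For $y<x_0$, let $j\le r$ be the last index with $x_j>y$. A point with $|h-\tau|\le y$ lies in the shell of an active cube marked $-$ of level at most $j$, or, if $j<r$, in an active level-$j$ cube. By (8), such points have volume
$$\lesssim\sum_{i\le j}\mathrm{vol}_i\,\chi_i\,\frac y{x_i}+\mathrm{vol}_j\,1\{j<r\}\lesssim y.$$
For $x_0\le y\le1$, the volume is $\lesssim\ell_*^d+y^{d/\beta}\lesssim y$. So the law lies in $\mathcal P_0$.

The target is a constant plus a sum of $M$ independent terms in $[0,\ell_0^d]$, one for each level-zero cube. Its prior standard deviation is at most $x_0/\sqrt M=o(x_r)$. Its means under the two priors differ by $\gtrsim\mathbb E\,\mathrm{vol}_r\asymp x_r$.

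*Step 6: Indistinguishability.* Condition on all of $(T_i,S_i,R_i,C_i)$, whose law does not depend on the marks. Call an inspected treated unit *relevant* to a level-$j$ cube $Q$ if $S_i\in Q$ and $|C_i-\tau|\le x_j$. Because $|h-\tau|\le x_j$ on an active level-$j$ cube, $\Delta_i$ depends only on the marks of cubes to which unit $i$ is relevant.

Call a cube *shared* if at least two units are relevant to it. Ancestors of shared cubes are shared. Reveal the marks of all shared cubes below level $r$; these have the same law under both priors. Then reveal the marks of the active shared cubes at level $r$. Revealing can only increase the divergence. Given the revealed marks, the statuses are independent.

Only a unit relevant to a level-$r$ cube can have a status whose law depends on $\vartheta$. Call such a unit *critical*. Let $Q_0\supset\dots\supset Q_r$ be the cubes containing it, and let $j_i$ be the number of them that are shared.

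Suppose $j_i=j\le r$. If $Q_j$ is inactive, the status is already determined. If $Q_j$ is active, then
$$\mathbb P(\Delta_i=1\mid\text{revealed marks})=\frac12\Big(1-\frac{x_r}{x_j}\Big)+\frac{x_r}{x_j}\,\vartheta\,\iota_i,$$
where $\iota_i=1\{x_r(1-2\phi_{Q_r}(S_i))\le C_i-\tau\}$. If $\iota_i=0$, this does not depend on $\vartheta$. If $\iota_i=1$, it lies in $[\frac14,\frac34]$, and the divergence is $O(x_r^2/x_j^2)$.

Since $Q_j$ is active with probability $x_j/x_0$, the unit contributes $O(x_r^2/(x_0x_j))$ on average. If $j_i=r+1$, the revealed mark of $Q_r$ contributes $O(x_r/x_0)$. By the chain rule, the conditional divergence is
$$\lesssim\sum_{i\text{ critical}}\frac{x_r^2}{x_0\,x_{\min(j_i,r)}}.$$

Now average over the design. A unit is critical with probability $\lesssim\pi x_0x_r$. Given that it is critical, for $1\le j\le r$,
$$\mathbb P(j_i\ge j)\lesssim n\,\ell_{j-1}^d\,x_{j-1}\lesssim2^{-dj}\,\frac{x_j}{x_0}.$$
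Summing over $j$ shows that the conditional mean of $1/x_{\min(j_i,r)}$ is $O(1/x_0)$. The Kullback–Leibler divergence between the two mixtures is therefore
$$\lesssim\frac{nx_r^3}{x_0}\le c_4^3,$$
with a constant that does not depend on $c_4$.

Choose $c_4$ so that the total variation distance is at most $0.1$. Under each prior, with probability $0.99-o(1)$, the law lies in $\mathcal P_0$ and its target is within $o(x_r)$ of its prior mean. Comparing an estimator with the midpoint of the two means gives a test, whose errors sum to at least $0.9$. Hence every estimator errs by $\gtrsim x_r$, with probability at least $0.4$, at some law in $\mathcal P_0$. Thus
$$\mathcal R_{\rm III}\gtrsim x_r\asymp\big(n^{-\beta/(\beta+d)}/n\big)^{1/3}.$$
Together with Steps 1–3 and $\mathcal R_{\rm II}\ge\mathcal R_{\rm III}$, this proves the theorem. ∎
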